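# Retrieving Permutations of Exchangeable Data under Pure $\ell_1$ Differential Privacy: Laplace Noise Is Optimal up to a Constant Factor in $\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well the ordering of an $n$-dimensional exchangeable vector can be recovered from a release that is $\varepsilon$-differentially private with respect to the $\ell_1$ distance. The release may be any mechanism, including one run by a trusted curator and tailored to the data distribution. First, adding independent Laplace noise at privacy level $9\varepsilon$ and sorting is shown to recover the permutation with at least the probability of any such mechanism. At level $90\varepsilon$, the same holds for every division of the items into ordered tiers of prescribed sizes, such as the top-$k$ set or list. Second, level $8\varepsilon$ suffices to match the expected Kendall distance and every expected Monge loss. These constants hold for all $n$, $\varepsilon$ and exchangeable distributions, and none can be lowered below $2$. Third, for i.i.d. data with a bounded, almost everywhere continuous density $f$ and $n\ll\varepsilon\ll n^2$, the optimal probability of correctness is $\exp(-(\gamma+o(1))n^2\|f\|_2^2/\varepsilon)$, where $\gamma$ is the logarithm of the golden ratio. For Laplace noise, $\gamma$ is replaced by $3/4$.

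## I. Introduction

Many systems need only the order of their data: which items to recommend, which candidates to shortlist, which counts are largest. When the values are sensitive, they are randomized before use, and part of the order is lost. One would like to know how much of this loss is forced by the privacy requirement.

Jeong, Dytso and Cardone [1] approached this question by fixing the randomization. For Gaussian noise followed by sorting, they found the probability of error and its low and high noise asymptotics. They later treated Laplace and other additive noises [3]. Such results do not say what a different mechanism could achieve. A trusted curator sees the whole vector, and can correlate the noise, adapt it to the data, or sample a permutation directly.

For other tasks this freedom is very valuable. To estimate a sum, independent noise needs a privacy level larger than the curator's by a factor of order $\sqrt n$ (cf. [5]). In this work, we show that for recovering the order of exchangeable data the factor is bounded by a universal constant. The comparison loses nothing in the probability of correctness itself, so it is informative from near certainty down to random guessing. All results concern pure differential privacy with respect to the $\ell_1$ distance.

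Section II sets up the problem. Section III bounds the probability of correctness of an arbitrary private mechanism in terms of a permanent. Section IV contains the main results. We show that Laplace noise attains this bound when the privacy level is multiplied by a constant, for the full permutation and for all tiers (Theorem 2). We prove a similar comparison for approximate recovery (Theorem 3). Finally, for i.i.d. data with a regular density and $n\ll\varepsilon\ll n^2$, we find the exact exponent of the optimal mechanism (Theorem 4).

### A. Related work

The hypothesis testing formulation of permutation recovery and the optimality of sorting for a given noise were studied in [1]–[3]. The Laplace mechanism is due to [4]. Its discrete version is optimal for a single count under every prior and monotone loss [6], whereas no exactly optimal mechanism of this kind exists for histograms [7]. Independent randomization is optimal among protocols in which each party holds one bit [8], but a curator is not allowed there.

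The closest result to ours is that of Asi and Duchi [9]. For the 0–1 loss, they showed that a task-specific exponential mechanism [10], run by a curator, matches every unbiased mechanism up to a constant factor in $\varepsilon$. We obtain a guarantee of this type from independent noise that does not depend on the task. Private selection and top-$k$ mechanisms were studied in [11]–[13]. For minimum spanning trees, the error of Laplace noise is optimal on every graph up to a logarithmic factor [14]. Rates for private ranking from votes and from comparisons were obtained in [15], [16].

Our converse adapts the symmetry bound of Alvim et al. [17]. The analysis of a randomized decoder through Jensen's inequality follows [18]. The half-plane argument in Appendix D is inspired by the monotone column permanent theorem [19].

## II. Notation and Framework

**Notation.** Vectors are in boldface, and $[n_1:n_2]=\{n_1,\dots,n_2\}$. For a permutation $\pi$, the vector $\mathbf x\circ\pi$ has entries $x_{\pi(i)}$. The coefficient of $y^k$ in a polynomial $P$ is $[y^k]P$. Logarithms are natural, and $\operatorname{logit}p=\log\frac p{1-p}$.

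A mechanism $M$ is a Markov kernel with input $\mathbf x\in\mathbb R^n$. It is *$\varepsilon$-private* if
$$M(\mathcal E\mid\mathbf x)\le e^{\varepsilon\|\mathbf x-\mathbf x'\|_1}M(\mathcal E\mid\mathbf x')\tag{1}$$
for all $\mathbf x,\mathbf x'$ and all events $\mathcal E$ [20]. On histograms, where adding an individual increases one count by one, this is ordinary $\varepsilon$-differential privacy. Decoding preserves (1), so we regard the decoder as part of $M$.

The mechanism $L_s$ sorts $\mathbf Y=\mathbf x+\mathbf N$, where the $N_i$ are independent with density $\frac s2e^{-s|z|}$. It is $s$-private, and each entry can be perturbed by whoever holds it.

A recovery task is given by a partition of $[1:n]$ into consecutive intervals $\mathcal T_t=[t^-:t^+]$, $t\in[1:m]$, of sizes $n_t$. We call them *tiers*. An *assignment* is a map $\tau:[1:n]\to[1:m]$ that takes each value $t$ exactly $n_t$ times. It is *correct* for $\mathbf x$ if $\tau(i)<\tau(j)$ implies $x_i\le x_j$. The sizes $(1,\dots,1)$ give the *full permutation* problem of [1]. The sizes $(n-k,k)$ give the top-$k$ set, and $(n-k,1,\dots,1)$ the top-$k$ list.

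An exchangeable vector can be written as $\mathbf X=\mathbf a\circ\Pi$, where $\mathbf a$ is its nondecreasing rearrangement and $\Pi$ is an independent uniform permutation. We condition on $\mathbf a$. Let $P_c(M,\mathbf a)$ be the probability that $M$ outputs a correct assignment for $\mathbf a\circ\Pi$, and let
$$P_c^\star(\varepsilon,\mathbf a)=\sup\{P_c(M,\mathbf a):M\text{ is }\varepsilon\text{-private}\}.$$
The mechanism in this supremum may depend on both $\mathbf a$ and the tiers. If $M$ treats the labels symmetrically, as $L_s$ does, then $P_c(M,\mathbf a)$ is simply its probability of correctness on the input $\mathbf a$.

Let $\tau_0(i)=t$ for $i\in\mathcal T_t$. The correct assignments for $\mathbf a$ are the maps $\tau_0\circ\pi$ with $\mathbf a\circ\pi=\mathbf a$. We denote their number by $\nu(\mathbf a)$, which equals one if there are no ties.

## III. Probability of Correctness with an Arbitrary Mechanism

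Define
$$c_{\mathbf a}(\tau)=\sum_{i=1}^n\operatorname{dist}\big(a_i,[a_{\tau(i)^-},a_{\tau(i)^+}]\big),\qquad Z_{\mathbf a}(\lambda)=\sum_\tau e^{-\lambda c_{\mathbf a}(\tau)}.$$
For the full permutation, $Z_{\mathbf a}(\lambda)$ is the permanent of the matrix $(e^{-\lambda|a_i-a_j|})_{i,j}$. In terms of the spacings $w_k=a_{k+1}-a_k$, we have
$$c_{\mathbf a}(\tau)=\sum_{k=1}^{n-1}w_k\big(\alpha_k(\tau)+\beta_k(\tau)\big),\tag{2}$$
where
$$\alpha_k(\tau)=|\{i:i\le k<\tau(i)^-\}|,\qquad \beta_k(\tau)=|\{i:\tau(i)^+\le k<i\}|.$$

**Lemma 1.** *For every assignment $\tau$, there is a permutation $\rho$ with $\tau=\tau_0\circ\rho$ and $\|\mathbf a\circ\rho-\mathbf a\|_1\le2c_{\mathbf a}(\tau)$.*

*Proof.* Let $\rho$ map each set $\tau^{-1}(t)$ increasingly onto $\mathcal T_t$. The sets $\{i:i\le k<\rho(i)\}$ and $\{i:\rho(i)\le k<i\}$ have a common size $\kappa_k$, and $\|\mathbf a\circ\rho-\mathbf a\|_1=2\sum_kw_k\kappa_k$.

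An index of the first set that is not counted by $\alpha_k$ is assigned to a tier containing both $k$ and $k+1$. The same holds for an index of the second set that is not counted by $\beta_k$. There is at most one such tier, and $\rho$ is increasing on its preimage, so the two kinds of index cannot both occur. Hence $\kappa_k\in\{\alpha_k,\beta_k\}$, and (2) gives the claim. ∎

**Theorem 1.** *For all tiers, $\mathbf a$ and $\varepsilon>0$, we have $P_c^\star(\varepsilon,\mathbf a)\le\nu(\mathbf a)/Z_{\mathbf a}(2\varepsilon)$. For the full permutation, $2\varepsilon$ can be replaced by $\varepsilon$.*

*Proof.* Let $\hat\tau$ be the output of an $\varepsilon$-private $M$. The law of $\hat\tau\circ\Pi^{-1}$ is
$$q(\tau)=\frac1{n!}\sum_\pi M(\tau\circ\pi\mid\mathbf a\circ\pi).$$
Applying (1) to the inputs $\mathbf a\circ\pi$ and $\mathbf a\circ\rho\circ\pi$ gives
$$q(\tau\circ\rho)\ge e^{-\varepsilon\|\mathbf a\circ\rho-\mathbf a\|_1}q(\tau)\quad\text{for all }\tau,\rho.\tag{3}$$
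In particular, $q$ is constant on the correct assignments, so $P_c(M,\mathbf a)=\nu(\mathbf a)q(\tau_0)$. By (3) and Lemma 1,
$$1=\sum_\tau q(\tau)\ge q(\tau_0)Z_{\mathbf a}(2\varepsilon).$$
For the full permutation, $\rho=\tau$ and $\|\mathbf a\circ\rho-\mathbf a\|_1=c_{\mathbf a}(\tau)$, which removes the factor $2$. ∎

## IV. Laplace Noise

### A. Exact Recovery

The next theorem, proved in Appendix A, shows that independent noise reaches the bound of Theorem 1 after a constant change in the privacy level.

**Theorem 2.** *For every $n$, all tiers, every nondecreasing $\mathbf a\in\mathbb R^n$ and every $s>0$,*
$$P_c(L_s,\mathbf a)\ge\frac{\nu(\mathbf a)}{Z_{\mathbf a}(s/45)}.$$
*For the full permutation, $s/45$ can be replaced by $s/9$. Consequently,*
$$P_c(L_\varepsilon,\mathbf a)\le P_c^\star(\varepsilon,\mathbf a)\le P_c(L_{C\varepsilon},\mathbf a),\tag{4}$$
*with $C=90$ for arbitrary tiers and $C=9$ for the full permutation.*

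Averaging over $\mathbf a$ gives the following corollary.

**Corollary 1.** *For every exchangeable $\mathbf X$, no $\varepsilon$-private mechanism has a smaller probability of error than $L_{C\varepsilon}$, with $C$ as in Theorem 2.*

**Remark 1.** When errors are rare, a comparison such as (4) can be obtained from a union bound over pairs. That argument fails once many entries are close together. Theorem 2 also covers large clusters, ties, and the high noise regime, where the advantage over random guessing must be matched to first order.

**Remark 2.** We have not optimized the constants, but $C<2$ is impossible. Let $n=2$ and $\mathbf a=(0,w)$. A curator can add one Laplace variable of level $\varepsilon$ to $x_2-x_1$ and report the sign. This is correct with probability $\frac12+\frac{\varepsilon w}2+o(w)$ as $w\to0$. The error probability of $L_s$ is $\theta(sw)$, where
$$\theta(z)=\tfrac14(2+z)e^{-z}.\tag{5}$$
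Thus $L_s$ is correct with probability $\frac12+\frac{sw}4+o(w)$.

### B. Approximate Recovery

Let the mechanism output a full permutation $\hat\tau$, and put $R=\hat\tau\circ\Pi^{-1}$. Thus $R(i)$ is the rank given to the item whose true rank is $i$. We consider losses of the form
$$\ell(R)=\sum_{i=1}^nd(i,R(i))+\sum_{i<j}b_{ij}1_{\{R(i)>R(j)\}},\tag{6}$$
where $b_{ij}\ge0$ and $d$ satisfies the *Monge condition*
$$\Delta_{kl}:=d(k+1,l+1)-d(k+1,l)-d(k,l+1)+d(k,l)\le0.$$
Both $b$ and $d$ may depend on $\mathbf a$. The following result is proved in Appendix B.

**Theorem 3.** *Let $s\ge8\varepsilon$. For every $n$, every nondecreasing $\mathbf a$ and every loss of the form (6), the expected loss of $L_s$ on $\mathbf a\circ\Pi$ is at most that of any $\varepsilon$-private mechanism.*

By Remark 2, the constant $8$ cannot be lowered below $2$.

**Example 1.** The choice $d=0$, $b_{ij}=1$ gives the Kendall distance. ⋄

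**Example 2.** For convex $\chi$, both $\chi(i-j)$ and $\chi(a_i-a_j)$ satisfy the Monge condition. This covers Spearman's footrule, the squared rank error, and $\|\mathbf a\circ R-\mathbf a\|_p^p$ for $p\ge1$. ⋄

**Example 3.** The choice $d(i,j)=-u_iv_j$, with $u$ and $v$ nondecreasing, covers the discounted cumulative gain and the precision of a top-$k$ set. ⋄

**Remark 3.** Theorems 1–3 use the privacy of the competing mechanism only through (3). They therefore also apply to mechanisms that are defined only on integer histograms.

### C. Large Dimension Asymptotic

For i.i.d. data, the advantage of the curator can be computed exactly. Consider the full permutation problem. Let $P_n^\star(\varepsilon)$ be the supremum of the probability of correctness over $\varepsilon$-private mechanisms on $\mathbb R^n$, and let $P_n^L(\varepsilon)$ be the probability of correctness of $L_\varepsilon$. Both are averaged over $\mathbf X$. The next theorem is proved in Appendix C.

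**Theorem 4.** *Let the entries of $\mathbf X$ be i.i.d. with a bounded, almost everywhere continuous density $f$. Let $n\to\infty$ with $\varepsilon/n\to\infty$ and $\varepsilon/n^2\to0$, and put $\Lambda=n^2\|f\|_2^2/\varepsilon$. Then*
$$\frac{-\log P_n^\star(\varepsilon)}{\Lambda}\to\gamma:=\log\frac{1+\sqrt5}2,\qquad\frac{-\log P_n^L(\varepsilon)}{\Lambda}\to\frac34.$$

**Remark 4.** At the level of exponents, the curator is worth a factor $3/(4\gamma)\approx1.56$ in $\varepsilon$ in this regime. Comparing each close pair separately, as in Remark 2, would correspond to the constant $\int_0^\infty\frac12e^{-z}\,dz=\frac12$. The optimal constant $\gamma\approx0.481$ is smaller. It is attained by a mechanism that either decides all close pairs or abandons all of them together.

## Appendix A: Proof of Theorem 2

By scaling $\mathbf a$, we may take $s=1$. Let $\phi(z)=\frac12e^{-|z|}$, and define
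$$g(\mathbf x)=\Pr(\tau_0\text{ is correct for }\mathbf x+\mathbf N),\qquad\mathcal Z(\mathbf u,\mathbf v)=\sum_\tau\prod_{k=1}^{n-1}u_k^{\alpha_k(\tau)}v_k^{\beta_k(\tau)}.$$
By symmetry, $P_c(L_1,\mathbf a)=\nu(\mathbf a)g(\mathbf a)$. By (2), $Z_{\mathbf a}(\lambda)=\mathcal Z(\mathbf u,\mathbf u)$ with $u_k=e^{-\lambda w_k}$.

We will bound $g$ for data on a grid, and then move $\mathbf a$ to the grid at random. Two lemmas are needed.

**Lemma 2.** *Fix all but one of the variables of $\mathcal Z$ in $(0,1]$. The resulting polynomial has only real zeros. Hence $\log\mathcal Z$ is concave in each variable separately on $(0,1]^{2n-2}$.*

*Proof.* See Appendix D. ∎

**Lemma 3.** *Let $\mathbf r$ have spacings $r_{k+1}-r_k=hK_k$, where the $K_k$ are nonnegative integers.*

1. *If $h=6\log16$, then $g(\mathbf r)\ge1/\mathcal Z(\mathbf u,\mathbf u)$ with $u_k=4^{-K_k}$.*
2. *For the full permutation and $h=2$, we have $g(\mathbf r)\ge1/\mathcal Z(\mathbf u,\mathbf 1)$ with $u_k=(4/e^2)^{K_k}$.*

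*Proof.* Consider guessing $\tau_0\circ\Pi$ from $\mathbf r\circ\Pi+\mathbf N$. Given the observation $\mathbf y$, the posterior probability of $\tau$ is proportional to
$$\sum_{\pi:\,\tau_0\circ\pi=\tau}\ \prod_i\phi(y_i-r_{\pi(i)}).$$
Suppose that $y_i<y_j$ and $\tau(i)>\tau(j)$. Then $r_{\pi(i)}\ge r_{\pi(j)}$ in every term. Since $\log\phi$ is concave, exchanging $\pi(i)$ and $\pi(j)$ decreases no term. Sorting is therefore an optimal decoder, and it succeeds with probability $g(\mathbf r)$.

We compare it with the decoder that outputs $\tau$ with probability
$$\Gamma_\tau(\mathbf y)=\frac{W_\tau(\mathbf y)}{\sum_{\tau'}W_{\tau'}(\mathbf y)},\qquad W_\tau(\mathbf y)=\exp\Big(-\lambda\sum_i\operatorname{dist}(y_i,\mathcal I_{\tau(i)})\Big),$$
where $\mathcal I_t=[r_{t^-},r_{t^+}]$. Put $G(\tau)=\mathbb E[\Gamma_\tau(\mathbf r+\mathbf N)]$. This decoder treats the labels symmetrically. Hence $g(\mathbf r)\ge G(\tau_0)$, and $G(\tau_0\circ\pi)=G(\tau_0)$ whenever $\mathbf r\circ\pi=\mathbf r$.

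• **Case 1: arbitrary tiers.** Take $\lambda=1/6$. Fix $\tau$, let $\rho$ be given by Lemma 1 for $\mathbf r$, and put $\mathcal D=\{i:r_{\rho(i)}\ne r_i\}$. Distinct entries of $\mathbf r$ differ by at least $h$, so
$$|\mathcal D|\le2c_{\mathbf r}(\tau)/h.\tag{7}$$
The multisets $(r_{\rho(i)})_{i\in\mathcal D}$ and $(r_i)_{i\in\mathcal D}$ coincide. There is thus a permutation $\pi$ that agrees with $\rho$ outside $\mathcal D$ and satisfies $\mathbf r\circ\pi=\mathbf r$.

The assignment $\tau^*=\tau_0\circ\pi$ agrees with $\tau$ outside $\mathcal D$, and $r_i\in\mathcal I_{\tau^*(i)}$ for all $i$. Therefore
$$\Gamma_\tau(\mathbf r+\mathbf z)\le\Gamma_{\tau^*}(\mathbf r+\mathbf z)\exp\Big(-\frac{c_{\mathbf r}(\tau)}6+\frac13\sum_{i\in\mathcal D}|z_i|\Big).$$
Integrating against the noise density gives
$$G(\tau)\le e^{-c_{\mathbf r}(\tau)/6}\int\Gamma_{\tau^*}(\mathbf r+\mathbf z)\prod_{i\in\mathcal D}\tfrac12e^{-2|z_i|/3}\prod_{i\notin\mathcal D}\phi(z_i)\,d\mathbf z.$$
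Substitute $z_i=2z_i'$ for $i\in\mathcal D$, and $z_i=z_i'$ otherwise. The function $\log\Gamma_{\tau^*}$ is $\frac13$-Lipschitz in $\ell_1$, so
$$\Gamma_{\tau^*}(\mathbf r+\mathbf z)\le\Gamma_{\tau^*}(\mathbf r+\mathbf z')\prod_{i\in\mathcal D}e^{|z_i'|/3}.$$
Since $-\frac43+\frac13=-1$, the integral is at most $2^{|\mathcal D|}G(\tau^*)=2^{|\mathcal D|}G(\tau_0)$. With (7), we obtain
$$G(\tau)\le(4e^{-h/6})^{c_{\mathbf r}(\tau)/h}G(\tau_0)=4^{-c_{\mathbf r}(\tau)/h}G(\tau_0).$$
The $G(\tau)$ sum to one, so the first claim follows from (2). □

• **Case 2: full permutation.** Take $\lambda=1/2$. By Jensen's inequality and independence,
$$\frac1{G(\tau_0)}\le\mathbb E\Big[\frac1{\Gamma_{\tau_0}(\mathbf r+\mathbf N)}\Big]=\sum_\tau\prod_iB(|r_i-r_{\tau(i)}|),$$
where $B(x)=\int\sqrt{\phi(z)\phi(z-x)}\,dz=(1+x/2)e^{-x/2}$. For integers $j\ge0$, we have $B(2j)\le(2/e)^j$. The sum is thus at most $\sum_\tau(2/e)^{c_{\mathbf r}(\tau)/2}$. Since $\alpha_k=\beta_k$ for permutations, this equals $\mathcal Z(\mathbf u,\mathbf 1)$. ∎

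We can now prove the theorem. Let the $K_k$ be independent Poisson variables with means $w_k/h$. Define $\mathbf r$ by $r_1=a_1$ and $r_{k+1}-r_k=hK_k$, so that $\mathbb E[\mathbf r]=\mathbf a$.

The set of vectors for which $\tau_0$ is correct is convex, and convolutions of log-concave functions are log-concave [21]. Hence $g$ is log-concave, and
$$-\log g(\mathbf a)\le\mathbb E[-\log g(\mathbf r)].\tag{8}$$

For arbitrary tiers, take $h=6\log16$. Write $K_k=K_k'+K_k''$, where all summands are independent and Poisson with means $w_k/(2h)$. Put $u_k=4^{-K_k'}$ and $v_k=4^{-K_k''}$. Then
$$-\log g(\mathbf a)\overset{\rm(a)}\le\mathbb E[\log\mathcal Z(\mathbf u,\mathbf v)]\overset{\rm(b)}\le\log\mathcal Z(\mathbb E[\mathbf u],\mathbb E[\mathbf v])\overset{\rm(c)}\le\log Z_{\mathbf a}(1/45),$$
where:

- (a) uses (8), Lemma 3 and the monotonicity of $\mathcal Z$;
- (b) uses Lemma 2, independence and Jensen's inequality, one variable at a time;
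- (c) uses $\mathbb E[u_k]=\mathbb E[v_k]=e^{-3w_k/(8h)}$ and $8h/3<45$.

For the full permutation, take $h=2$ and $u_k=(4/e^2)^{K_k}$. Then
$$\mathbb E[u_k]=e^{-(1-4e^{-2})w_k/2}\le e^{-2w_k/9}.$$
The same steps, with $\alpha_k=\beta_k$, give $-\log g(\mathbf a)\le\log\mathcal Z(\mathbb E[\mathbf u],\mathbf 1)\le\log Z_{\mathbf a}(1/9)$.

Finally, (4) follows from these bounds, Theorem 1 and the privacy of $L_\varepsilon$. ∎

## Appendix B: Proof of Theorem 3

We begin with an estimate for the Laplace mechanism.

**Lemma 4.** *Let $\Theta$ be the $l$-th smallest of finitely many independent Laplace variables of level $s$ with arbitrary means. Let $N$ be an independent centered Laplace variable of level $s$, and put $J(x)=\Pr(x+N>\Theta)$. Then $(\operatorname{logit}J)'\ge s/2$.*

*Proof.* Take $s=1$, and let $\Phi$ be the distribution function of $N$. Then $\phi=\min(\Phi,1-\Phi)\ge\Phi(1-\Phi)$. We use the Efron–Stein inequality [22]: the variance of a function of independent variables is at most the sum, over the variables, of its expected conditional variance given all the others.

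Call the variables $Y_i$ and their means $a_i$, and let $H(x)=\Pr(\Theta\le x)$. Let $\pi_i(x)$ be the probability that exactly $l-1$ of the $Y_j$, $j\ne i$, are at most $x$. Then
$$H'(x)=\sum_i\phi(x-a_i)\pi_i(x)\ge\sum_i[\Phi(1-\Phi)](x-a_i)\,\pi_i(x)\ge H(x)(1-H(x)),$$
where the last step is Efron–Stein for $1_{\{\Theta\le x\}}$. A second application, to $1_{\{x+N>\Theta\}}$ as a function of $N$ and $\Theta$, gives
$$\begin{aligned}J(x)(1-J(x))&\le\mathbb E\big[[\Phi(1-\Phi)](\Theta-x)\big]+\mathbb E\big[[H(1-H)](x+N)\big]\\&\le\mathbb E[\phi(\Theta-x)]+\mathbb E[H'(x+N)]=2J'(x).\qquad∎\end{aligned}$$

Fix an $\varepsilon$-private $M$ and $l\in[1:n-1]$. Let $p_i$ and $q_i$ be the probabilities of $R(i)>l$ under $L_s$ and $M$, respectively. Both vectors sum to $n-l$.

Let $i<j$ and $\delta=a_j-a_i$. By (3), exchanging $R(i)$ and $R(j)$ changes probabilities under $M$ by a factor of at most $e^{2\varepsilon\delta}$. It follows that all the $q_i$ lie in $(0,1)$ and that
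$$\operatorname{logit}q_j-\operatorname{logit}q_i\le4\varepsilon\delta.\tag{9}$$

For $L_s$, apply Lemma 4 to the observations other than $Y_j$, so that $p_j=J(a_j)$. If $a_j$ is lowered to $a_i$, then items $i$ and $j$ each have rank above $l$ with probability $J(a_i)$. This change can only raise the rank of item $i$, so $p_i\le J(a_i)$. Therefore
$$\operatorname{logit}p_j-\operatorname{logit}p_i\ge s\delta/2\ge4\varepsilon\delta.\tag{10}$$

By (9) and (10), $\operatorname{logit}p_i-\operatorname{logit}q_i$ is nondecreasing in $i$. The differences $p_i-q_i$ are thus first nonpositive and then nonnegative. Since they sum to zero,
$$\sum_{i>k}p_i\ge\sum_{i>k}q_i\quad\text{for every }k.$$
Summation by parts gives
$$\sum_id(i,R(i))=\text{const}+\sum_{k,l}\Delta_{kl}\,|\{i>k:R(i)>l\}|,$$
where the constant does not depend on $R$. As $\Delta_{kl}\le0$, the first sum in (6) has no larger expectation under $L_s$ than under $M$.

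For the second sum, (3) gives $\operatorname{logit}\Pr(R(i)<R(j))\le2\varepsilon\delta$ under $M$. Under $L_s$, Lemma 4 with $\Theta=Y_i$ and $J(a_i)=\frac12$ shows that this logit is at least $s\delta/2$. Each inversion is therefore no more likely under $L_s$. ∎

## Appendix C: Proof of Theorem 4

Note that $\Lambda\to\infty$, and that
$$e^\gamma-1=e^{-\gamma},\qquad e^\gamma+e^{-\gamma}=\sqrt5.$$
The function in (5) satisfies $\int_0^\infty\theta(z)\,dz=\frac34$ and $\int_0^\infty z\theta(z)\,dz=1$.

### A. Upper Bounds

Fix $L>4$. Multiply the data by $\varepsilon$, so that the privacy level becomes one, and divide the line into cells of length $L$. For a cell $\mathcal C$, let $p_{\mathcal C}$ be its probability and let $b_{\mathcal C}$ be the infimum of the rescaled density on it. Cells of probability zero are ignored. Boundedness of $f$, almost everywhere continuity and Fatou's lemma give
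$$n\sup_{\mathcal C}p_{\mathcal C}\to0,\qquad\liminf\ \varepsilon L\sum_{\mathcal C}b_{\mathcal C}^2\ge\|f\|_2^2.\tag{11}$$

*One cell.* Identify $\mathcal C$ with $[0,L]$, and let $\mu_{\mathcal C}$ be the restriction to $\mathcal C^2$ of the law of two entries. Let $F\ge0$ satisfy $F(\mathbf z)\le e^{\|\mathbf z-\mathbf z'\|_1}F(\mathbf z')$ on $\mathcal C^2$. For $x\in[\gamma,L-\gamma]$,
$$\int_x^{x+\gamma}F(x,y)\,dy\le(e^\gamma-1)F(x,x)=e^{-\gamma}F(x,x)\le\int_0^{x-\gamma}F(x,y)\,dy+e^{-x}F(x,x).\tag{12}$$

Define a nonnegative measure $\tilde\mu_{\mathcal C}$ by making two changes to $\mu_{\mathcal C}$:

- subtract $b_{\mathcal C}^2$ times Lebesgue measure on the strip $\{\gamma\le x\le L-\gamma,\ |x-y|<\gamma\}$;
- add the measure $b_{\mathcal C}^2e^{-\min(x,L-x)}\,dx$ on the diagonal.

By (12), the part of $\int_{\{x<y\}}F\,d\mu_{\mathcal C}$ that was subtracted is at most $\int_{\{x\ge y\}}F\,d\tilde\mu_{\mathcal C}$. The same argument applies after reflection. Hence
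$$\max\Big\{\int_{\{x<y\}}F\,d\mu_{\mathcal C},\ \int_{\{x>y\}}F\,d\mu_{\mathcal C}\Big\}\le\int F\,d\tilde\mu_{\mathcal C}.\tag{13}$$
Write the mass of $\tilde\mu_{\mathcal C}$ as $p_{\mathcal C}^2(1-\delta_{\mathcal C})$. Since $4\gamma^2<1$,
$$p_{\mathcal C}^2\delta_{\mathcal C}\ge b_{\mathcal C}^2\big(2\gamma(L-2\gamma)-2\big)\ge b_{\mathcal C}^2(2\gamma L-3).\tag{14}$$

*All cells.* Call a cell *double* if it contains exactly two entries. Condition on the cell of every entry, and on the values of the entries outside double cells.

For each choice $\mathbf o$ of an order within every double cell, let $F_{\mathbf o}(\mathbf x)$ be the probability that the output of the mechanism agrees with $\mathbf o$. These functions sum to one. By (1), they satisfy the hypothesis of (13) in each pair of variables.

The conditional probability of correctness is at most the sum over $\mathbf o$ of the integral of $F_{\mathbf o}$ over the inputs ordered according to $\mathbf o$. Apply (13) to one pair at a time, and then sum over $\mathbf o$. This gives
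$$P_n^\star\le\mathbb E\Big[\prod_{\mathcal C\text{ double}}(1-\delta_{\mathcal C})\Big].\tag{15}$$

For fixed $\varepsilon$, the quantity $P_n^\star$ is nonincreasing in $n$, because a mechanism can append an independent entry and later delete it from the ranking. Average (15) over a Poisson sample size $n'$ of mean $n$. The cell counts become independent, so
$$\Pr(n'\le n)\,P_n^\star\le\prod_{\mathcal C}\Big(1-\tfrac12e^{-np_{\mathcal C}}n^2p_{\mathcal C}^2\delta_{\mathcal C}\Big).$$
Since $\Pr(n'\le n)\to\frac12$, (11) and (14) yield $\liminf(-\log P_n^\star)/\Lambda\ge\gamma-\frac3{2L}$. Now let $L\to\infty$.

For the Laplace mechanism, $P_n^L$ is also nonincreasing in $n$. It satisfies (15) with $\delta_{\mathcal C}$ equal to the conditional probability that a pair in $\mathcal C$ is reversed by the noise. In that case,
$$p_{\mathcal C}^2\delta_{\mathcal C}\ge2b_{\mathcal C}^2\int_0^L(L-z)\theta(z)\,dz\ge b_{\mathcal C}^2\big(\tfrac32L-2\big).$$
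The same steps give $\liminf(-\log P_n^L)/\Lambda\ge\frac34$.

### B. Lower Bounds

We return to the original scale. Define
$$\psi(z)=\begin{cases}e^z/\sqrt5,&z\le\gamma,\\1-e^{-z}/\sqrt5,&z>\gamma.\end{cases}$$
Direct computation shows that $\log\psi$ is 1-Lipschitz, that $\psi(z)+\psi(-z)\le1$, and that $\int_0^\infty(1-\psi(z))\,dz=\gamma$.

Fix $\eta\in(0,1)$ and $L>0$, and put $\varepsilon'=(1-\eta)\varepsilon$. The mechanism has two stages. To *give up* means to output a fixed permutation.

1. Draw $\mathbf Y=\mathbf x+\mathbf N$ with Laplace noise of level $\eta\varepsilon$. Call a pair $i<j$ *close* if $|Y_i-Y_j|\le L/\varepsilon$. Give up if two close pairs share an index. Otherwise, each close pair is adjacent in the order of $\mathbf Y$.
2. Choose a vector of signs $o_{ij}\in\{\pm1\}$, indexed by the close pairs, with probability $\frac12\prod\psi(\varepsilon'o_{ij}(x_j-x_i))$. Give up with the remaining probability. If signs were chosen, sort $\mathbf Y$ and reorder each close pair according to its sign.

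*Privacy.* Given $\mathbf Y$, the close pairs are disjoint. The logarithm of the probability of each sign vector is therefore $\varepsilon'$-Lipschitz in $\ell_1$. So is the logarithm of their sum $S$. Since $S\le\frac12$, the same holds for $\log(1-S)$. The two stages together are thus $\varepsilon$-private.

*Correctness.* Let the $\xi_{ij}$ be independent and uniform on $[0,1]$. Consider the following bad events:

- for a pair $i<j$, that $\xi_{ij}>\psi(\varepsilon'|X_i-X_j|)$ or $|N_i-N_j|>|X_i-X_j|+L/\varepsilon$;
- for distinct $i,j,k$, that both $Y_j$ and $Y_k$ lie within $L/\varepsilon$ of $Y_i$.

If none occurs, the close pairs are disjoint and $\mathbf Y$ orders all other pairs correctly. Moreover, given $\mathbf X$ and $\mathbf N$, the probability that no $\xi_{ij}$ is bad is at most the product of $\psi(\varepsilon'|X_i-X_j|)$ over the close pairs. Hence
$$P_n^\star\ge\tfrac12\Pr(\text{no bad event}).$$

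The density of $X_i-X_j$ is at most $\|f\|_2^2$. A pair event therefore has probability at most
$$2\|f\|_2^2\Big(\frac\gamma{\varepsilon'}+\mathbb E\big[(|N_i-N_j|-L/\varepsilon)_+\big]\Big)\le\frac{2\|f\|_2^2}\varepsilon\Big(\frac\gamma{1-\eta}+\eta\Big),$$
provided that $L$ is large enough in terms of $\eta$. A triple event has probability at most $(2L\|f\|_\infty/\varepsilon)^2$. The triple events thus have total probability $O(n^3/\varepsilon^2)=o(\Lambda)$.

We use the Lovász local lemma [23]. Suppose that each event $A$ is independent of the family of its non-neighbors, and that numbers $x_A\in[0,1)$ satisfy $\Pr(A)\le x_A\prod_{B\sim A}(1-x_B)$. Then no event occurs with probability at least $\prod_A(1-x_A)$.

Here two events are neighbors if they share an index. The neighbors of any event have total probability $O(n/\varepsilon)=o(1)$. We may therefore take $x_A=(1+\eta)\Pr(A)$ for large $n$, which gives
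$$\limsup\frac{-\log P_n^\star}\Lambda\le(1+\eta)\Big(\frac\gamma{1-\eta}+\eta\Big).$$
Now let $\eta\to0$.

For $L_\varepsilon$, apply the local lemma in the same way to the events that a pair is reversed. Each has probability $\mathbb E[\theta(\varepsilon|X_1-X_2|)]\le3\|f\|_2^2/(2\varepsilon)$. Hence $\limsup(-\log P_n^L)/\Lambda\le\frac34$. ∎

## Appendix D: Proof of Lemma 2

We reduce the number of tiers to at most three, and then apply a stability argument. Write
$$\mathcal Z=\sum_\tau\prod_iA_{i,\tau(i)},\qquad A_{ij}=\prod_{i\le k<j^-}u_k\prod_{j^+\le k<i}v_k.$$
For a row $i\in\mathcal T_t$, we have $A_{it}=1$ and
$$A_{ij}=p_i\prod_{t<b<j}U_b\quad(j>t),\qquad A_{ij}=q_i\prod_{j<b<t}V_b\quad(j<t).\tag{16}$$
Whenever they are needed in (16), the parameters of tier $t$ are
$$p_i=\prod_{k=i}^{t^+}u_k,\qquad q_i=\prod_{k=t^--1}^{i-1}v_k,\qquad U_t=p_{t^-},\qquad V_t=q_{t^+}.$$
Call any array of the form (16) *admissible* if its parameters lie in $(0,1]$, and if $U_t\le p_i$ and $V_t\le q_i$ for all $i\in\mathcal T_t$ with $1<t<m$. Our array is admissible. The definition is symmetric under reversing the order of the tiers.

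**Step 1: merging two tiers.** Take an admissible array with $m\ge3$, and let $\mathcal S=\mathcal T_1\cup\mathcal T_2$. By (16),
$$A_{ij}=A_{i3}\prod_{3\le b<j}U_b\quad(i\in\mathcal S,\ j\ge3),\qquad A_{i1}=V_2A_{i2}\quad(i\notin\mathcal S).$$
If an assignment sends $l$ rows of $\mathcal S$ to tiers $3,\dots,m$, then it sends exactly $l$ other rows to tiers $1$ and $2$. Therefore $\mathcal Z=\sum_lQ_lR_l$, where
$$Q_l=[x^ly^{n_1}z^{n_2}]\,(V_2y+z)^l\prod_{i\in\mathcal S}(A_{i1}y+A_{i2}z+A_{i3}x),$$
$$R_l=[z^ly_3^{n_3}\cdots y_m^{n_m}]\Big(\sum_{j\ge3}y_j\prod_{3\le b<j}U_b\Big)^l\prod_{i\notin\mathcal S}\Big(A_{i2}z+\sum_{j\ge3}A_{ij}y_j\Big).$$
The substitution $x=\zeta(V_2y+z)$ shows that
$$Q(\zeta):=\sum_lQ_l\zeta^l=[y^{n_1}z^{n_2}]\prod_{i\in\mathcal S}\big((A_{i1}+\zeta V_2A_{i3})y+(A_{i2}+\zeta A_{i3})z\big).\tag{17}$$
This polynomial has degree $n_1+n_2$. For $i\in\mathcal S$, admissibility gives
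$$A_{i1}\ge V_2A_{i2},\qquad A_{i2}\ge A_{i3}>0.$$
Thus all coefficients of $y$ and $z$ in (17) are positive for real $\zeta>-1$, and $Q$ has no zero there.

Next, let $\operatorname{Im}\zeta>0$, and suppose first that $A_{i1}>V_2A_{i2}$ for all $i\in\mathcal S$. We have
$$Q(\zeta)=\prod_{i\in\mathcal S}(A_{i2}+\zeta A_{i3})\cdot[z^{n_2}]\prod_{i\in\mathcal S}(z+\xi_i),\qquad\xi_i=V_2+\frac{A_{i1}-V_2A_{i2}}{A_{i2}+\zeta A_{i3}}.$$
Every $-\xi_i$ lies in the open upper half-plane. By the Gauss–Lucas theorem, so does every zero of the $n_2$-th derivative of $\prod_i(z+\xi_i)$. That derivative does not vanish at $z=0$, so $Q(\zeta)\ne0$.

Hence $Q$ has only real zeros when the inequalities are strict. The general case follows by increasing the $A_{i1}$ slightly in (17) and passing to the limit, since the leading coefficient does not change. We conclude that
$$Q(\zeta)=Q(0)\prod_{i\in\mathcal S}(1+\omega_i\zeta),\qquad0<\omega_i\le1.$$

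Now replace tiers $1$ and $2$ by a single first tier $\mathcal S$ with parameters $p_i=\omega_i$, and keep the parameters of all other tiers. The new array is admissible. Its sum over assignments is
$$\sum_lR_l\,[\zeta^l]\prod_{i\in\mathcal S}(1+\omega_i\zeta)=\mathcal Z/Q(0).$$
The numbers $Q(0)$ and $\omega_i$ depend only on the parameters of the two merged tiers. By symmetry, the last two tiers can be merged in the same way.

**Step 2: three tiers.** Consider the variable $u_k$, with $k\in\mathcal T_t$. If $t=m$, then $\mathcal Z$ does not depend on $u_k$. Otherwise, $u_k$ occurs only in the parameters of tier $t$.

Use Step 1 to merge all tiers below $t$ into one, and all tiers above $t$ into one. These operations do not involve $u_k$. In the resulting array, $u_k$ occurs only as a factor of some entries of the last column. Thus, up to a positive factor independent of $u_k$, the polynomial $\mathcal Z$ equals
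$$[y^{\,t^--1}z^{n_t}]\prod_{i=1}^n\big(A_i'y+A_i''z+A_i'''u_k^{\delta_i}\big).\tag{18}$$
Here $\delta_i\in\{0,1\}$, the coefficients are nonnegative and independent of $u_k$, and $A_i''>0$. If $t=1$, we take $A_i'=0$.

A polynomial is *stable* if it does not vanish when all of its variables have positive imaginary part. The product in (18) is stable in $(y,z,u_k)$. Differentiating a stable polynomial, or setting one of its variables to zero, gives a stable polynomial or the zero polynomial [24]. Since $\mathcal Z$ is not zero, it is stable in $u_k$. Its coefficients are real, so all of its zeros are real. The case of $v_k$ is symmetric.

Finally, the coefficients of $\mathcal Z$ are nonnegative, and its constant term is at least the contribution $1$ of $\tau_0$. The zeros are therefore negative. In the chosen variable, $\log\mathcal Z$ is a constant plus a sum of logarithms of positive affine functions, and so it is concave. ∎
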